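\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\ent}{\mathsf h}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of the Optimal Central Limit Theorem\\ for Uncoupled Players under Gaussian Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged stochastic gradient methods estimate a saddle point with optimal covariance, but the cumulative squared error (regret) of the decisions they deploy grows faster than $\log n$. A single decision maker can have both the optimal Central Limit Theorem (CLT) and logarithmic regret. We prove that two players who each see only their own gradient cannot. This holds in every smooth coupled game with nonsingular Jacobian, when each deployed decision receives fresh Gaussian noise.

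For quadratic games we find the exact exchange rate. Let $1/k\ll\eta_k\ll1$. Suppose that, in norms determined by the game, one player's estimate is within mean square $A/(k^2\eta_k)$ of the efficient estimate, and the rival's regret in round $k$ is $B\eta_k$. Then
\[
AB\ \ge\ \Big(\sum\nolimits_j\tan(\varphi_j/2)\Big)^2,
\]
where the $\varphi_j$ are principal angles that measure the coupling. The constant is best possible for every such game that is convex-concave, including bilinear games. The rules that approach it use the Jacobian, and the estimating player's own regret is $O(\eta_k)$ per round with a constant that we do not optimize.
\end{abstract}

\section{Introduction}
Stochastic approximation serves two purposes. It produces an estimate of the root of an unknown function, and it chooses the decisions that are put into effect while the data are collected. For a single decision maker these purposes do not conflict. Lai and Robbins \cite{LR} showed that the deployed decisions can themselves be efficient estimates, with cumulative squared error of order $\log n$. We call this cumulative error the \emph{regret}.

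For games, the available efficiency results rest on averaging. Consider the Saddle Point Problem (SPP)
\[
\min_{\theta\in\R^{d_\theta}}\max_{\mu\in\R^{d_\mu}}f(\theta,\mu).
\]
Roy and Ma \cite{RM} give a CLT with optimal covariance for the averaged Stochastic Extra-Gradient (SEG) method, and apply it to two firms that compete on price. Averaging suits such a market because it is \emph{uncoupled}: each firm needs only its own observations. However, the firms charge the iterates and not their average. With step sizes $k^{-a}$, $a<1$, the regret is of order $n^{1-a}$. The Newton-type steps that remove this cost for a single decision maker need both firms' gradients. This leads to the following question.
\begin{quote}
Can uncoupled players obtain the optimal CLT with logarithmic regret? If they cannot, how much regret does a given accuracy require?
\end{quote}
Under Gaussian gradient noise we answer the first question in the negative. For quadratic games we answer the second with the sharp constant.

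\paragraph{Novelties.}
Our lower bounds cover all uncoupled rules, including nonlinear rules with unlimited memory and shared randomness. The starting point is that an efficient player must know the running sum of the \emph{rival's} gradients. The rival can help in two ways. It can steer that sum toward a known value, or it can signal the sum through its effect on the first player's gradient. One action does both, as in Witsenhausen's problem \cite{Wit}, and it may signal about one coordinate while steering another. We prove an entropy inequality that charges for all these uses together (Lemma~\ref{lem:ent}). We then construct linear rules for which the resulting bound is asymptotically tight.

Our \textbf{main contributions}, all for coupled games with nonsingular Jacobian and fresh Gaussian noise, are as follows.
\begin{enumerate}
\item In a smooth, possibly nonlinear game, efficiency of one player forces the total regret divided by $\log n$ to diverge in probability (Theorem~\ref{th:imp}).
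\item In a quadratic game with a Gaussian prior on the equilibrium, no uncoupled rule attains the regret constant of a single decision maker. In bilinear games the loss is a factor of at least $5/2$ (Theorem~\ref{th:const}).
\item In a quadratic game, a finite-sample inequality relates one player's accuracy to the rival's regret (Theorem~\ref{th:lower}). Its constant is sharp for every convex-concave quadratic game when the Jacobian is known (Theorem~\ref{th:upper}). This concerns one player's accuracy at a time; we do not determine the joint frontier of both players.
\end{enumerate}

\section{Related Work}
\textbf{Efficient stochastic approximation.}
Averaging is due to Ruppert \cite{Rup} and Polyak and Juditsky \cite{PJ}. Optimal CLTs are known for quadratic games \cite{Mou}, variational inequalities \cite{DDJ} and decision-dependent data \cite{CDD,RM}. A last-iterate CLT for SEG in bilinear games appears in \cite{DSEG}. The remainder of averaged SGD is bounded in \cite{MB,GP}, and \cite{BNS} gives lower bounds for its Gaussian approximation. Those remainder bounds concern particular algorithms. Efficient deployed decisions are available to a central decision maker \cite{LR,Wei}, and also when one sample can be evaluated at two decisions \cite{ROOT}.

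\noindent\textbf{Uncoupled learning.}
Hart and Mas-Colell \cite{HM} showed that uncoupled dynamics can fail to reach equilibrium. In strongly monotone games, gradient play attains the optimal \emph{order} $1/n$ for its last iterate; see \cite{JLZ}. Fiegel et al.\ \cite{Fie} prove last-iterate lower bounds for uncoupled learning in matrix games with bandit feedback. A conflict between regret and inference also occurs for a single agent in multi-armed bandits \cite{SW}. In our setting a single agent faces no conflict, and the whole cost comes from uncoupling. We know of no earlier lower bound on this cost.

\noindent\textbf{Other relevant literature.}
Actions that both control and signal are central in decentralized control, where guarantees are often within a constant factor \cite{Wit,GPS}. Our entropy argument descends from sequential rate-distortion bounds \cite{BB,TSM}. Its backward step is a discrete substitute for de Bruijn's identity \cite{CT}. Our rule uses the idea of Schalkwijk and Kailath \cite{SK} of transmitting the receiver's current error. Their scheme has a feedback link, whereas here the receiver must create one through the game.

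\section{Motivating Example}\label{sec:ex}
Take the charging market of \cite[Sections 3 and 7]{RM}, with its quality-of-service weights set equal to one everywhere. Two providers post prices $\theta_k$ and $\mu_k$. Their demands form a state-dependent Markov chain,
\[
a_k=\rho a_{k-1}+A_1\theta_k+A_2\mu_k+D_k,\qquad
a'_k=\rho a'_{k-1}+B_1\theta_k+B_2\mu_k+D'_k,
\]
where $D_k,D'_k$ are independent Gaussian vectors with identity covariance and unknown means. The sample gradients are $2\theta-a-r_0$ and $2\mu-a'-r_0$, with $r_0$ a known cost. Each provider sees its own demand. Both steps of SEG use only the provider's own price and demand, so SEG is uncoupled here.

Given the initial demand and the provider's own prices, observing $a_k$ is equivalent to observing
\[
Y_k^\theta=(1-\rho)(2\theta_k-r_0)-(a_k-\rho a_{k-1}).
\]
Define $Y^\mu_k$ in the same way. The pair is $(1-\rho)$ times the stationary mean gradient, plus independent standard Gaussian noise. This Markovian market is therefore exactly a quadratic game in the sense of the next section. For the parameters of \cite{RM}, its Jacobian is $\left(\begin{smallmatrix}1.5&-0.3\\-0.3&1.5\end{smallmatrix}\right)\otimes I_3$, and all our theorems apply. The constant $\tau$ defined in \eqref{eq:tau} equals $3(\sqrt{26}-5)$.

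\section{Assumptions and Notations}
Write $z=(\theta,\mu)$ and $d=d_\theta+d_\mu$. Let $H(z)$ stack the players' mean gradients. For an SPP, $H=(\nabla_\theta f,-\nabla_\mu f)$, but we do not require this form. Matrix blocks are indexed by $1$ for $\theta$ and $2$ for $\mu$. A bar denotes a running average, and $C$ denotes a constant independent of the round.

\begin{assumption}\label{as:game}
$H$ is continuous, and there are a point $z^*$ and a nonsingular matrix $Q$ with $\norm{H(z)-Q(z-z^*)}\le C\norm{z-z^*}^2$ for all $z$. The game is coupled: $Q_{12}\neq0$.
\end{assumption}
We call the game \emph{quadratic} if $H(z)=Q(z-z^*)$.

\begin{assumption}\label{as:noise}
In round $k\ge1$ the players deploy $z_k$. The feedback is $Y_k=(Y_k^\theta,Y_k^\mu)=H(z_k)+\xi_k$, where the $\xi_k$ are independent $N(0,I_d)$.
\end{assumption}

Let $U$ be a random seed independent of the noise. Put $\cF_k=\sigma(U,Y_1,\dots,Y_k)$ and $\cF^\theta_k=\sigma(U,Y^\theta_1,\dots,Y^\theta_k)$, and define $\cF_k^\mu$ likewise.

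\begin{assumption}\label{as:unc}
The rule is uncoupled: $\theta_k$ is $\cF^\theta_{k-1}$-measurable and $\mu_k$ is $\cF^\mu_{k-1}$-measurable. After round $k$, player $\theta$ reports an $\cF_k^\theta$-measurable estimate $\tilde\theta_k$. Decisions and reports are square integrable.
\end{assumption}

These three assumptions hold in all our theorems. Set
\[
K=Q^{-1},\quad K_1=[K_{11}\ K_{12}],\quad Q_2=\begin{bmatrix}Q_{12}\\Q_{22}\end{bmatrix},\quad V=K_1K_1^\top,\quad S_k=\sum_{i\le k}Y_i .
\]
The matrix $V$ is the $\theta$-block of the optimal covariance $Q^{-1}Q^{-\top}$. Write $\norm{x}_*^2=x^\top V^{-1}x$. Let $\hat\theta_k=\theta^*-K_1\bar\xi_k$. We call $\tilde\theta_k$ \emph{efficient} if $\sqrt k(\tilde\theta_k-\hat\theta_k)\to0$ in probability. The player's remainder and the rival's regret are
\[
e_k=\E\norm{\tilde\theta_k-\hat\theta_k}_*^2,\qquad r_k=\E\norm{Q_2(\mu_k-\mu^*)}^2,\qquad R_n=\sum_{k\le n}r_k .
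\]
In a quadratic game, $\hat\theta_k$ is the maximum likelihood estimate from both players' data:
\begin{equation}\label{eq:mle}
\hat\theta_k=\bar\theta_k-K_{11}\bar Y^\theta_k-K_{12}\bar Y_k^\mu .
\end{equation}
Player $\theta$ knows every term on the right except the last. The phrase \emph{under the Gaussian prior} means that the game is quadratic, $Qz^*\sim N(0,I_d)$ independently of the seed and noise, and the rule does not depend on $z^*$.

\paragraph{Coupling angles.}
Choose a basis $v_1,\dots,v_{d_\mu}$ that is orthonormal for $Q_2^\top Q_2$ and orthogonal for $Q_{12}^\top Q_{12}$. Then
\[
\psi_j:=Q_2v_j=(b_jp_j,\ c_jq_j),\qquad b_j=\sin\varphi_j,\quad c_j=\cos\varphi_j,
\]
with $0\le\varphi_1\le\dots\le\varphi_{d_\mu}\le\pi/2$. Here $(q_j)$ is an orthonormal basis of $\R^{d_\mu}$, and the $p_j$ with $b_j>0$ are orthonormal. The $\varphi_j$ are the principal angles between $\operatorname{range}Q_2$ and $\{0\}\times\R^{d_\mu}$. They all equal $\pi/2$ in a bilinear game. Define
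\begin{equation}\label{eq:tau}
\tau=\sum_j\tan(\varphi_j/2)=\sum_j\frac{b_j}{1+c_j}>0 .
\end{equation}
Since $K_1Q_2=0$, the matrix $P=K_1^\top V^{-1}K_1$ is the orthogonal projection $I-\sum_j\psi_j\psi_j^\top$. Its lower right block gives
\begin{equation}\label{eq:proj}
K_{12}^\top V^{-1}K_{12}=\sum_jb_j^2\,q_jq_j^\top .
\end{equation}

\begin{remark}[Comments on the assumptions]
Assumption~\ref{as:game} needs no monotonicity. Its remainder bound follows from a local one if $H$ is Lipschitz. Efficiency is the expansion by which optimal CLTs are proved. In a quadratic game the vectors $Qz_k-Y_k$ are an i.i.d.\ sample from $N(Qz^*,I)$, so every regular estimator with limit $N(0,V)$ is efficient in our sense \cite[Lemma 8.14]{vdV}.

The lower bounds use only that $\mu_k$ is $\cF_{k-1}$-measurable. The rival may thus be a coalition of many players that also sees $Y^\theta$. Fresh noise is essential. If the rival's effect could be observed at two decisions with the same additive noise, the difference would be a noiseless channel. This is not possible in Section~\ref{sec:ex}, where the rival acts through the data.
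\end{remark}

\section{Logarithmic Regret}\label{sec:log}
In a quadratic game, a planner who sees all of $Y_k$ can play $z_{k+1}=z_k-KY_k/k=z^*-K\bar\xi_k$. These decisions are efficient, and $\sum_{k\le n}\E\norm{H(z_k)}^2\sim d\log n$. Uncoupled players can match neither the combination nor the constant.

\begin{theorem}\label{th:imp}
If $\tilde\theta_k$ is efficient, then in probability
\[
\sum_{k=n+1}^{2n}\norm{z_k-z^*}^2\to\infty\qquad\text{and}\qquad\frac1{\log n}\sum_{k=1}^n\norm{z_k-z^*}^2\to\infty .
\]
\end{theorem}

\noindent\textbf{Proof sketch.}
If the regret in a window stays bounded, the feedback in that window cannot be reliably told apart from pure noise. Under pure noise, player $\theta$ learns nothing about the sum of $Y^\mu_k$ over the window. Efficiency requires that player to know a nonzero projection of this sum up to $o(\sqrt n)$.

\medskip
Theorem~\ref{th:imp} explains the condition $k\eta_k\to\infty$ in \cite[Assumption 6.2]{RM}. That condition makes the regret of gradient play superlogarithmic, and no other efficient uncoupled rule avoids this.

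\begin{theorem}\label{th:const}
Under the Gaussian prior, every uncoupled rule satisfies
\[
\liminf_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\E\norm{H(z_k)}^2\ \ge\ d+\sum_j\sin^2\varphi_j .
\]
If $Q_{22}=0$, the right side can be replaced by $d+3d_\mu$. For a bilinear game this is $5d/2$.
\end{theorem}

The optimal covariance corresponds to $k\,\E\norm{H(z_k)}^2\to d$. So, in this mean-square sense, no uncoupled rule has an optimal last iterate. Both proofs are in Appendix~\ref{app:log}.

\section{Superlogarithmic Regret}\label{sec:super}
We now determine how much accuracy the additional regret buys.

\begin{theorem}\label{th:lower}
In a quadratic game, every uncoupled rule satisfies, for every $n\ge2$,
\begin{equation}\label{eq:main}
R_n+d_\mu\log\big(2n(1+R_n)\big)\ \ge\ \tau^2\sum_{k=1}^{n-1}\frac1{d_\mu+k^2e_k}.
\end{equation}
Under the Gaussian prior, \eqref{eq:main} also holds with $k^2e_k$ replaced by the scaled excess Bayes risk
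\begin{equation}\label{eq:bayes}
(k+1)^2\Big(\E\norm{\tilde\theta_k-\theta^*}_*^2-\frac{d_\theta}{k+1}\Big).
\end{equation}
\end{theorem}

\noindent\textbf{Proof sketch.}
Consider one coordinate, with angle $\varphi$. Let $D$ be the mean square error with which player $\theta$ tracks $S^\mu_k$, and let $r$ be the rival's regret per round. Measured in twice the entropy of that error, noise adds about $1/D$ per round. Steering removes about $2\cos\varphi\sqrt{r/D}$, and signalling removes at most $r\sin^2\varphi$. Balance requires $rD\ge(1+\cos\varphi)^{-2}$, while $k^2e_k\ge D\sin^2\varphi$. For several coordinates, we reveal the rival's coordinates one at a time in order of increasing angle, and weight the $j$th conditional entropy by $1/(1+c_j)$.

\medskip
Call a positive sequence $(\eta_k)$ \emph{admissible} if $\eta_k\to0$, $k\eta_k\to\infty$ and $\eta_k/\eta_{k-1}=1+o(\eta_k)$. Examples are $k^{-a}$ with $0<a<1$, and $k^{-1}\log\log(k+2)$.

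\begin{corollary}\label{cor}
Let $(\eta_k)$ be admissible and $A,B>0$. Suppose that
\[
e_k\le\frac{A+o(1)}{k^2\eta_k},\qquad R_n\le(B+o(1))\sum_{k\le n}\eta_k .
\]
If the game is quadratic, then $AB\ge\tau^2$. The same holds in a nonquadratic game if $\eta_k=k^{-a}$ with $2/3<a<1$ and $\E\norm{z_k-z^*}^4=O(\eta_k^2)$.
\end{corollary}

To approach this constant, player $\theta$ must be able to act on the coordinates it tracks. The condition we need is
\begin{equation}\label{eq:F}
\operatorname{range}Q_{21}+Q_{22}(\ker Q_{12})=\R^{d_\mu}.
\end{equation}
It holds if $Q_{21}$ is onto. It also holds for every convex-concave SPP with nonsingular $Q$. Indeed, there $Q_{21}=-Q_{12}^\top$ and $Q_{22}\succeq0$. A vector $x$ orthogonal to the left side of \eqref{eq:F} lies in $\ker Q_{12}$ and has $x^\top Q_{22}x=0$. Hence $Q_2x=0$, and so $x=0$.

\begin{theorem}\label{th:upper}
Consider a quadratic game satisfying \eqref{eq:F}. For every admissible $(\eta_k)$ and every $B>\tau$ there is a linear uncoupled rule, depending on $Q$ but not on $z^*$, such that
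\[
k^2\eta_ke_k\to\tau,\qquad\limsup_k r_k/\eta_k\le B,\qquad\E\norm{z_k-z^*}^2=O(\eta_k).
\]
Under the Gaussian prior the same holds with \eqref{eq:bayes} in place of $k^2e_k$. Moreover,
\[
\sqrt k\big((\tilde\theta_k,\bar\mu_k)-z^*\big)\overset{d}{\to}N(0,Q^{-1}Q^{-\top}).
\]
In particular, $\tau^2$ cannot be increased in Theorem~\ref{th:lower} or Corollary~\ref{cor} for any such game.
\end{theorem}

The constant in $O(\eta_k)$ depends on $B$. Algorithm~\ref{alg} gives the rule when all angles are positive. In that case $Q_{21}$ has a right inverse $Q_{21}^+$, and we set
\[
G=\sum_jb_j\,v_jq_j^\top,\qquad L=-\sum_j\tan(\varphi_j/2)\,q_jp_j^\top .
\]
Player $\theta$ keeps an estimate $m_k$ of $\bar Y_k^\mu$ and uses its own action to push this estimate toward zero. Then $\bar Y_k^\mu$ is almost equal to the error of the estimate. The rival's plain gradient response therefore transmits that error and reduces it at the same time.

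\begin{algorithm}[t]
\caption{Averaging with feedback through the game}\label{alg}
\textbf{Input:} $Q$, $(\eta_k)$ and a small $\epsilon>0$. Play $z_1=0$ and set $m_1=0$. For $k\ge2$:
\begin{enumerate}
\item Player $\mu$ sets $u^\mu=-G\bar Y^\mu_{k-1}$ and deploys $\mu_k=\bar\mu_{k-1}+k\eta_ku^\mu$.
\item Player $\theta$ sets
\[
s=\bar Y^\theta_{k-1}-Q_{11}Q_{21}^+m_{k-1},\qquad\tilde m=m_{k-1}-\epsilon G^{-1}K_{21}s,
\]
\[
u^\theta=-\epsilon K_{11}s+Q_{21}^+(Q_{22}G-\epsilon^{-2}I)\tilde m,
\]
and deploys $\theta_k=\bar\theta_{k-1}+k\eta_ku^\theta$.
\item Player $\theta$ computes $\pi=(\pi^\theta,\pi^\mu)=Q(u^\theta,-Gm_{k-1})$, observes $Y_k^\theta$, and sets
\[
m_k=m_{k-1}+\eta_k\pi^\mu+L\big(\bar Y^\theta_k-\bar Y^\theta_{k-1}-\eta_k\pi^\theta\big).
\]
\end{enumerate}
\textbf{Output:} $\tilde\theta_k=\bar\theta_k-K_{11}\bar Y_k^\theta-K_{12}m_k$ and $\bar\mu_k$.
\end{algorithm}

\begin{remark}[Averaging has the optimal exponents]
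Consider a quadratic game in which the eigenvalues of $Q$ have positive real parts. Gradient play $z_{k+1}=z_k-\eta_kY_k$ with $\eta_k=k^{-a}$, $0<a<1$, has $\E\norm{z_k-z^*}^2=O(\eta_k)$. Summation by parts in $S_n=\sum_k(z_k-z_{k+1})/\eta_k$ and Minkowski's inequality give $\E\norm{S_n}^2=O(n^a)$. By \eqref{eq:mle}, the report $\bar\theta_n$ has $e_n=O(n^{a-2})$, and $R_n=O(n^{1-a})$. Corollary~\ref{cor} shows that no uncoupled rule improves one of these orders while keeping the other.
\end{remark}

The proofs for this section are in Appendix~\ref{app:super}.

\section{Conclusion and Discussion}
With fresh Gaussian noise and nonzero coupling, uncoupled players must accept superlogarithmic regret to obtain the optimal CLT. In convex-concave quadratic games with known nonsingular Jacobian, the exchange rate between one player's remainder and the rival's regret is exactly $(\sum_j\tan(\varphi_j/2))^2$.

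Several questions remain. We do not know the joint frontier when both players' constants are optimized together, or the best constant in Theorem~\ref{th:const}. Our sharp rule is proved only for quadratic games with known Jacobian. Finally, we assume Gaussian noise, which covers the Markovian market of Section~\ref{sec:ex} but not general controlled chains. An extension will need some smoothness of the noise law, since lattice-valued noise lets a player send exact messages by arbitrarily small moves.

\appendix
\section{An Entropy Inequality}
In this appendix $Y_k=g_k+\xi_k$, where $g_k$ is any square-integrable $\cF_{k-1}$-measurable vector and $\xi_k\sim N(0,I_d)$ is independent of $\cF_{k-1}$. Fix numbers $\sigma_k>0$ and write $\mathbf q_j=(0,q_j)\in\R^d$. Define
\[
y^j_k=\ip{\mathbf q_j}{Y_k},\qquad X_k^j=\sum_{i\le k}\sigma_iy_i^j,\qquad\cG_k^j=\cF_k^\theta\vee\sigma(y_i^l:l\le j,\ i\le k).
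\]
Thus $\cG^0_k=\cF_k^\theta$ and $\cG_k^{d_\mu}=\cF_k$. Put
\[
\tilde X_k^j=X_k^j-\E[X_k^j|\cG_k^{j-1}],\qquad D_k^j=\E(\tilde X_k^j)^2,\qquad\delta_k^j=\E[g_k|\cG_{k-1}^j]-\E[g_k|\cG_{k-1}^{j-1}].
\]
For fixed $k$, the $\delta^j_k$ are orthogonal in $L^2$ and sum to $g_k-\E[g_k|\cF^\theta_{k-1}]$. For $0\le\lambda\le1/\sigma_k$ let
\[
B_k^j(\lambda)=2\lambda\sigma_k-\lambda^2(\sigma_k^2+D_{k-1}^j)+2\lambda(1-\lambda\sigma_k)\,\E\big[\tilde X^j_{k-1}\ip{\mathbf q_j}{\delta_k^j}\big]-\E\norm{\delta_k^j}^2 .
\]

\begin{lemma}\label{lem:ent}
For all weights $0\le\omega_1\le\dots\le\omega_{d_\mu}$ and all numbers $\lambda_k^j\in[0,1/\sigma_k]$,
\[
\sum_j\omega_j\sum_{k=2}^nB_k^j(\lambda_k^j)\ \le\ \sum_j\omega_j\log(D_n^j/\sigma_1^2).
\]
\end{lemma}

\begin{proof}
Let $\ent$ denote differential entropy and let $\ent_0=\frac12\log(2\pi e)$. We use the chain rule, the fact that conditioning reduces entropy, and the Gaussian bound
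\begin{equation}\label{eq:gauss}
\ent(Z|\cG)\le p\,\ent_0+\tfrac12\big(\E\norm{Z-Z'}^2-p\big)
\end{equation}
for $Z\in\R^p$ and $\cG$-measurable $Z'$. This bound is the nonnegativity of relative entropy with respect to $N(Z',I)$.

Let $\Pi_j$ extract the $\theta$-coordinates and the coordinates along $\mathbf q_1,\dots,\mathbf q_j$. Put $\mathsf H_k^j=\ent(X_k^j|\cG_k^{j-1})$. Fix $k\ge2$ and set
\[
\mathsf A_j=\ent(\Pi_jY_k|\cG^j_{k-1})-(d_\theta+j)\ent_0 .
\]
These entropies are finite, because second moments are finite and each round adds fresh Gaussian noise. For the same reason $\mathsf J=\ent(X^j_{k-1},\Pi_jY_k|\cG_{k-1}^{j-1})$ is finite.

We expand $\mathsf J$ in two ways. Conditioning first on $X^j_{k-1}$ gives
\[
\mathsf J\ge\mathsf H^j_{k-1}+\ent(\Pi_jY_k|\cG_{k-1}^j).
\]
The map $(X^j_{k-1},y^j_k)\mapsto(X^j_k,y^j_k)$ has unit Jacobian, so also
\[
\mathsf J=\ent(\Pi_{j-1}Y_k|\cG_{k-1}^{j-1})+\mathsf H_k^j+\ent(y_k^j|X_k^j,\cG_k^{j-1}).
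\]
Therefore
\begin{equation}\label{eq:bal}
\mathsf H^j_k-\mathsf H^j_{k-1}\ \ge\ \mathsf A_j-\mathsf A_{j-1}-\big(\ent(y_k^j|X_k^j,\cG_k^{j-1})-\ent_0\big).
\end{equation}

\textbf{Bound on the forward terms.}
Let $\rho^j=g_k-\E[g_k|\cG^j_{k-1}]$ and $\mathsf a_j=\frac12\E\norm{\Pi_j\rho^j}^2$. By \eqref{eq:gauss}, $\mathsf A_j\le\mathsf a_j$. Also $\mathsf A_{d_\mu}=\mathsf a_{d_\mu}=0$. With $\omega_0=0$, the ordering of the weights gives
\begin{equation}\label{eq:abel}
\sum_j\omega_j(\mathsf A_j-\mathsf A_{j-1})=-\sum_{j=0}^{d_\mu-1}(\omega_{j+1}-\omega_j)\mathsf A_j\ \ge\ \sum_j\omega_j(\mathsf a_j-\mathsf a_{j-1}).
\end{equation}
Since $\rho^{j-1}=\rho^j+\delta_k^j$ with uncorrelated summands,
\begin{equation}\label{eq:fwd}
2(\mathsf a_j-\mathsf a_{j-1})=\E\ip{\mathbf q_j}{\rho^j}^2-\E\norm{\Pi_{j-1}\delta_k^j}^2 .
\end{equation}

\textbf{Bound on the backward term.}
Write $\lambda=\lambda^j_k$ and $\tilde y=y^j_k-\E[y_k^j|\cG_{k-1}^{j-1}]=\ip{\mathbf q_j}{\delta_k^j+\rho^j+\xi_k}$. The variable
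\[
\tilde X^j_{k-1}+\sigma_k\tilde y=X_k^j-\E[X_k^j|\cG_{k-1}^{j-1}]
\]
is known given $X_k^j$ and $\cG_k^{j-1}$. Subtract $\lambda$ times it from $\tilde y$ and apply \eqref{eq:gauss}. Since $\tilde X^j_{k-1}$ is uncorrelated with $\rho^j$ and $\xi_k$, and $(1-\lambda\sigma_k)^2\le1$,
\begin{align*}
2\big(\ent(y_k^j|X_k^j,\cG_k^{j-1})-\ent_0\big)&\le\E\big((1-\lambda\sigma_k)\tilde y-\lambda\tilde X^j_{k-1}\big)^2-1\\
&\le-B_k^j(\lambda)-\E\norm{\delta_k^j}^2+\E\ip{\mathbf q_j}{\delta_k^j}^2+\E\ip{\mathbf q_j}{\rho^j}^2 .
\end{align*}
Combine this with \eqref{eq:bal}--\eqref{eq:fwd} and with $\norm{\Pi_{j-1}\delta}^2+\ip{\mathbf q_j}{\delta}^2\le\norm\delta^2$. We obtain
\[
2\sum_j\omega_j(\mathsf H_k^j-\mathsf H_{k-1}^j)\ge\sum_j\omega_jB_k^j(\lambda_k^j).
\]
Now sum over $k$. We have $\mathsf H_1^j=\ent_0+\log\sigma_1$, because $g_1$ is a function of $U$. Also $\mathsf H_n^j\le\ent_0+\frac12\log D_n^j$, because the Gaussian law maximizes entropy for a given variance.
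\end{proof}

\section{Proofs for Section~\ref{sec:log}}\label{app:log}
\subsection{Proof of Theorem~\ref{th:imp}}
In this proof, unmarked sums run over $n<k\le2n$. Fix $M$ and let $E_n$ be the event $\sum\norm{z_k-z^*}^2\le M$. By Assumption~\ref{as:game}, there is a constant $C_M$ such that on $E_n$,
\[
\sum\norm{H(z_k)}^2\le C_M,\qquad\sum\norm{H(z_k)-Q(z_k-z^*)}\le C_M .
\]
Define the $\cF_{2n}^\theta$-measurable vector
\[
Z_n=\sum(\theta_k-\theta^*)-K_{11}\sum Y_k^\theta-2n(\tilde\theta_{2n}-\theta^*)+n(\tilde\theta_n-\theta^*).
\]
By efficiency, its last two terms add up to $K_1\sum\xi_k+o_P(\sqrt n)$. Also $K_1Q(z_k-z^*)=\theta_k-\theta^*$. Hence, for each $\epsilon>0$, the event
\[
F_n=\Big\{\Big\lVert K_{12}\sum Y^\mu_k-Z_n\Big\rVert\le\epsilon\sqrt n\Big\}
\]
satisfies $\mathbb P(E_n\setminus F_n)\to0$.

Let $\mathbb P^\circ$ be the law of $(U,Y_1,\dots,Y_{2n})$ when the same rule is used but $Y_k=\xi_k$ for $k>n$. Under $\mathbb P^\circ$, the sum $\sum Y_k^\mu$ is $N(0,nI)$ and independent of $Z_n$. By \eqref{eq:proj}, $K_{12}\ne0$, so $\mathbb P^\circ(F_n)\le C\epsilon$.

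The likelihood ratio $\Lambda=d\mathbb P/d\mathbb P^\circ$ satisfies
\[
\Lambda^2=\exp\Big(\sum\ip{2H(z_k)}{Y_k}-\tfrac12\sum\norm{2H(z_k)}^2\Big)\exp\Big(\sum\norm{H(z_k)}^2\Big).
\]
The first factor has $\mathbb P^\circ$-mean one, so $\E^\circ[\Lambda^2\mathbf 1_{E_n}]\le e^{C_M}$. By Cauchy--Schwarz, $\mathbb P(E_n\cap F_n)\le(C\epsilon e^{C_M})^{1/2}$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\mathbb P(E_n)\to0$. This is the first claim.

For the second, truncate the sum over each dyadic window at $M$. The truncated sums tend to $M$ in $L^1$, and so do their Ces\`aro means. There are $\lfloor\log_2n\rfloor$ complete windows up to $n$, and $M$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{th:const}}
Under the Gaussian prior, the law of $Qz^*$ given $\cF_k$ is $N(Qz_k^{\rm B},I/(k+1))$, where
\begin{equation}\label{eq:post}
z_k^{\rm B}=\frac{k\bar z_k-KS_k}{k+1}.
\end{equation}
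Put $g'_k=Q(z_k-z^{\rm B}_{k-1})$ and $\sigma_k^2=1+1/k$. Given $\cF_{k-1}$, the vector $Y_k$ is $N(g_k',\sigma_k^2I)$. Moreover,
\[
T_n:=\sum_{k\le n}\E\norm{H(z_k)}^2=\sum_{k\le n}\Big(\frac dk+\E\norm{g'_k}^2\Big).
\]
Apply Lemma~\ref{lem:ent} to $Y_k/\sigma_k$, with $g_k=g_k'/\sigma_k$. Then $X_k^j=\ip{q_j}{S_k^\mu}$ and $D_n^j\le2n(1+T_n)$.

Fix $j$ and $k\ge2$. Write $b=b_j$, $c=c_j$, $\delta=\sigma_k\delta_k^j$, $x=\tilde X_{k-1}^j/k$ and $y=\ip{\psi_j}{\delta}$. By \eqref{eq:post}, $K_1g_k'-K_{12}S^\mu_{k-1}/k$ is $\cF^\theta_{k-1}$-measurable. So \eqref{eq:proj} gives $\ip{P\mathbf q_j}{\delta}=b^2x$. Since $\mathbf q_j=c\psi_j+P\mathbf q_j$ is an orthogonal decomposition with $\norm{P\mathbf q_j}=b$,
\[
\ip{\mathbf q_j}{\delta}=cy+b^2x,\qquad\norm\delta^2\ge y^2+b^2x^2 .
\]
It follows that
\[
b^2\big(x^2-2x\ip{\mathbf q_j}{\delta}\big)=c^2(y^2+b^2x^2)-(cy+b^2x)^2\le c^2\norm\delta^2 .
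\]
Take $\lambda=1/k$. Using $\sigma_k=1+O(1/k)$ and $b|x|\le\norm\delta$, we get
\[
b^2B_k^j(1/k)\ \ge\ \frac{2b^2}k-\frac C{k^2}-\Big(1+\frac Ck\Big)\E\norm\delta^2 .
\]
Lemma~\ref{lem:ent} with $\omega_j=b_j^2$, and the orthogonality of the $\delta_k^j$, now yield
\[
\sum_{k\le n}\Big(1+\frac Ck\Big)\E\norm{g_k'}^2\ \ge\ \sum_jb_j^2\,\Big(2\log n-\log\big(2n(1+T_n)\big)\Big)-C .
\]
It suffices to consider a subsequence on which $T_n=O(\log n)$. There the right side is $(\sum_jb_j^2+o(1))\log n$. For each fixed $k_0$, the left side is at most $(1+C/k_0)(T_n-d\log n)+O(1)$. Letting $k_0\to\infty$ proves the first claim.

If $Q_{22}=0$, then $b=1$, $c=0$ and $\ip{\mathbf q_j}{\delta}=x$. Take $\omega_j=1$, with $\lambda=0$ for $k=2$ and $\lambda=2/k$ for $k\ge3$. The terms in $\E x^2$ cancel to leading order, which gives
\[
B_k^j(2/k)\ge\frac4k-\frac C{k^2}-\Big(1+\frac Ck\Big)\E\norm\delta^2 .
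\]
The same argument gives the bound $d+3d_\mu$. In a bilinear game with nonsingular $Q$ we have $d_\theta=d_\mu$, so this equals $5d/2$. \qed

\section{Proofs for Section~\ref{sec:super}}\label{app:super}
\subsection{Proof of Theorem~\ref{th:lower}}
Apply Lemma~\ref{lem:ent} with $\sigma_k=1$ and $g_k=Q(z_k-z^*)$. The vector $g_k-Q_2(\mu_k-\mu^*)$ is $\cF_{k-1}^\theta$-measurable. Hence $\delta_k^j\in\operatorname{range}Q_2$ and $\sum_j\E\norm{\delta_k^j}^2\le r_k$.

The projection of $\mathbf q_j$ on $\operatorname{range}Q_2$ has length $c_j$, so $|\ip{\mathbf q_j}{\delta_k^j}|\le c_j\norm{\delta^j_k}$. For $\lambda\in[0,1]$, the cross term in $B_k^j(\lambda)$ is therefore at least $-c_j(\lambda^2D^j_{k-1}+\E\norm{\delta_k^j}^2)$. Thus
\[
B_k^j(\lambda)\ge2\lambda-(1+c_j)\lambda^2(1+D_{k-1}^j)-(1+c_j)\E\norm{\delta_k^j}^2 .
\]
Choose $\omega_j=1/(1+c_j)$, which is nondecreasing in $j$, and $\lambda_k^j=\omega_j/(1+D_{k-1}^j)$. Then
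\begin{equation}\label{eq:step}
\omega_jB_k^j(\lambda_k^j)\ge\frac{\omega_j^2}{1+D_{k-1}^j}-\E\norm{\delta_k^j}^2 .
\end{equation}
Up to an $\cF_n^\theta$-measurable term, $X_n^j$ equals $\sum_{k\le n}\ip{\mathbf q_j}{\xi_k+Q_2(\mu_k-\mu^*)}$. Hence $D_n^j\le2n(1+R_n)$. Since $\omega_j\le1$, the lemma and Cauchy--Schwarz give
\begin{equation}\label{eq:core}
R_n+d_\mu\log\big(2n(1+R_n)\big)\ge\sum_{k=1}^{n-1}\sum_j\frac{\omega_j^2}{1+D_k^j}\ge\sum_{k=1}^{n-1}\frac{(\sum_j\omega_jb_j)^2}{d_\mu+\sum_jb_j^2D_k^j}.
\end{equation}
The numerator is $\tau^2$. By \eqref{eq:mle}, $k(\tilde\theta_k-\hat\theta_k)-K_{12}S_k^\mu$ is $\cF_k^\theta$-measurable. So, by \eqref{eq:proj},
\begin{equation}\label{eq:track}
k^2e_k\ge\E\big\lVert K_{12}\big(S_k^\mu-\E[S^\mu_k|\cF_k^\theta]\big)\big\rVert_*^2\ge\sum_jb_j^2D_k^j .
\end{equation}
This proves \eqref{eq:main}.

Under the Gaussian prior, the quantity \eqref{eq:bayes} equals $(k+1)^2\E\norm{\tilde\theta_k-\theta_k^{\rm B}}_*^2$, where $\theta^{\rm B}_k$ is the posterior mean from \eqref{eq:post}. Now adjoin $z^*$ to the seed, so that \eqref{eq:core} holds under the joint law. The vector $(k+1)(\tilde\theta_k-\theta_k^{\rm B})-K_{12}S_k^\mu$ is $\cF_k^\theta$-measurable. Hence \eqref{eq:track} holds with \eqref{eq:bayes} on the left. \qed

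\subsection{Proof of Corollary~\ref{cor}}
In the quadratic case, divide \eqref{eq:main} by $\sum_{k\le n}\eta_k$. The logarithmic term vanishes in the limit because $k\eta_k\to\infty$. Since $\eta_k\to0$, the right side is at least $\tau^2/A-o(1)$.

In the nonquadratic case let $\zeta_k=H(z_k)-Q(z_k-z^*)$, whose $L^2$ norm is $O(\eta_k)$. Now $\delta_k^j$ is a vector in $\operatorname{range}Q_2$ plus an error of $L^2$ norm $O(\eta_k)$. This lowers the right side of \eqref{eq:step} by at most
\[
\frac{C\eta_k}{(1+D^j_{k-1})^{1/2}}\le\frac{\epsilon\,\omega_j^2}{1+D_{k-1}^j}+\frac{C'\eta_k^2}\epsilon\qquad\text{for any }\epsilon>0 .
\]
Further, $\sum_j\E\norm{\delta^j_k}^2\le r_k+O(\eta_k^{3/2})$, and $D^j_n$ is polynomially bounded. The vector $k(\tilde\theta_k-\hat\theta_k)$ acquires the extra term $-K_1\sum_{i\le k}\zeta_i$. So \eqref{eq:track} becomes
\[
\Big(\sum_jb_j^2D_k^j\Big)^{1/2}\le k\sqrt{e_k}+O(k^{1-a}),
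\]
and $k^{1-a}=o(\eta_k^{-1/2})$ because $a>2/3$. The argument for \eqref{eq:core} then gives $B\ge(1-\epsilon)\tau^2/A$ for every $\epsilon\in(0,1)$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}
Call a matrix \emph{stable} if its eigenvalues have negative real parts.

\textbf{Step 1: reduction to a diffusion.}
Let $x_k=(\bar Y_k,m_k)$. In Algorithm~\ref{alg}, $u=(u^\theta,u^\mu)$ is a fixed linear function of $x_{k-1}$, and $\bar z_k=\bar z_{k-1}+\eta_ku$. Since $\bar Y_k=Q(\bar z_k-z^*)+\bar\xi_k$,
\[
\bar Y_k=\bar Y_{k-1}+\eta_kQu+\iota_k,\qquad\iota_k=\bar\xi_k-\bar\xi_{k-1}.
\]
A covariance computation shows that $\iota_2,\dots,\iota_k,\bar\xi_k$ are independent and that $\iota_k\sim N(0,I/(k(k-1)))$. Together with the update of $m_k$, this gives
\[
x_k=x_{k-1}+\eta_k\mathbf Ax_{k-1}+\mathbf B\iota_k
\]
for constant matrices $\mathbf A,\mathbf B$. Suppose $\mathbf A$ is stable. Let $\mathbf X$ be the stationary covariance of $dx=\mathbf Ax\,dt+\mathbf B\,dW$, where $W$ is a standard Brownian motion. We claim that
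\begin{equation}\label{eq:cov}
k^2\eta_k\,\E[x_kx_k^\top]\to\mathbf X .
\end{equation}

The contribution of $x_1$ to $x_k$ has $L^2$ norm $O(\exp(-c\sum_{i\le k}\eta_i))$ for some $c>0$. This is smaller than any power of $k$. Let $\mathbf X_k$ be $k^2\eta_k$ times the covariance of the remaining part. By admissibility,
\[
\mathbf X_k=(1+o(\eta_k))(I+\eta_k\mathbf A)\mathbf X_{k-1}(I+\eta_k\mathbf A)^\top+(1+o(1))\eta_k\mathbf B\mathbf B^\top .
\]
The operator $\mathcal L\mathbf M=\mathbf A\mathbf M+\mathbf M\mathbf A^\top$ is stable, and $\mathcal L\mathbf X=-\mathbf B\mathbf B^\top$. In a Lyapunov norm for $\mathcal L$ we therefore have, for large $k$,
\[
\norm{\mathbf X_k-\mathbf X}\le(1-c\eta_k)\norm{\mathbf X_{k-1}-\mathbf X}+o(\eta_k).
\]
Since $\sum_k\eta_k=\infty$, this proves \eqref{eq:cov}.

Consequently $\bar z_k-z^*=K(\bar Y_k-\bar\xi_k)$ has mean square $O(1/k)=o(\eta_k)$. Also $\tilde\theta_k-\hat\theta_k=K_{12}(\bar Y_k^\mu-m_k)$. Write $x=(y^\theta,y^\mu,m)$ for the diffusion and $\E_\infty$ for its stationary expectation. Then
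\begin{equation}\label{eq:lim}
k^2\eta_ke_k\to\E_\infty\norm{K_{12}(y^\mu-m)}_*^2,\qquad r_k/\eta_k\to\E_\infty\norm{Q_2u^\mu}^2,
\end{equation}
and $\E\norm{z_k-z^*}^2=O(\eta_k)$. The CLT follows because $\sqrt k\,x_k\to0$ in $L^2$.

These statements remain true under the Gaussian prior, since $z^*$ enters $x_k$ only through $x_1$. Apart from the negligible contribution of $x_1$, the vector $x_k$ is independent of $\bar\xi_k$. Hence $\E\norm{\tilde\theta_k-\theta^*}_*^2=d_\theta/k+e_k+o(k^{-2})$, and \eqref{eq:bayes} equals $(k+1)^2e_k+O(1)$.

It remains to prove that $\mathbf A$ is stable and to evaluate \eqref{eq:lim}. In Steps 2 and 3 we assume that all angles are positive.

\textbf{Step 2: the tracking error.}
Let $t_j=\tan(\varphi_j/2)$, so that $b_jt_j=1-c_j$ and $1+t_j^2=2/(1+c_j)$. Put
\[
\tilde y_j=\ip{q_j}{y^\mu-m},\qquad W_j^\theta=\ip{p_j}{W^\theta},\qquad W^\mu_j=\ip{q_j}{W^\mu}.
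\]
The true drift and the predicted drift differ by $Qu-\pi=-\sum_jb_j\tilde y_j\psi_j$. The innovation of player $\theta$ is therefore
\[
d\nu:=dy^\theta-\pi^\theta dt=dW^\theta-\sum_jb_j^2\tilde y_jp_j\,dt .
\]
Since $dm=\pi^\mu dt+L\,d\nu$,
\[
d\tilde y_j=-b_j(c_j+b_jt_j)\tilde y_j\,dt+dW_j^\mu+t_j\,dW_j^\theta=-b_j\tilde y_j\,dt+dW_j^\mu+t_j\,dW_j^\theta .
\]
These equations are stable, and $\E_\infty\tilde y_j^2=1/(b_j(1+c_j))$. Hence
\begin{equation}\label{eq:val}
\sum_jb_j^2\,\E_\infty\tilde y_j^2=\tau .
\end{equation}
By \eqref{eq:proj}, this is the first limit in \eqref{eq:lim}.

In stationarity, $\nu$ is a standard Brownian motion. Indeed, its components along the $p_j$ and their orthogonal complement are independent, and the latter is a component of $W^\theta$. Along $p_j$, the Gaussian noise $d\nu$ has normalized spectral density
\[
\frac{|i\omega+b_jc_j|^2+b_j^4}{|i\omega+b_j|^2}=1\qquad(\omega\in\R).
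\]

\textbf{Step 3: the estimate $m$ is small.}
Let $F=(Q_{11}Q_{21}^+Q_{22}-Q_{12})G$. We have $-Gm=-\epsilon K_{21}s-G\tilde m$ and $Q(K_{11}s,K_{21}s)=(s,0)$. Therefore
\[
\pi^\mu=-\epsilon^{-2}\tilde m,\qquad\pi^\theta=-\epsilon s+F\tilde m-\epsilon^{-2}Q_{11}Q_{21}^+\tilde m .
\]
It follows that
\begin{align*}
ds&=(-\epsilon s+F\tilde m)\,dt+(I-Q_{11}Q_{21}^+L)\,d\nu,\\
d\tilde m&=-\epsilon^{-2}\tilde m\,dt+L\,d\nu-\epsilon G^{-1}K_{21}\,ds .
\end{align*}
For small $\epsilon$, and with $C$ independent of $\epsilon$, the inner product of $(s,\tilde m)$ with its drift is at most
\[
-\epsilon\norm s^2+C\norm s\norm{\tilde m}-(\epsilon^{-2}-C)\norm{\tilde m}^2\le-\tfrac12\epsilon\norm s^2-\tfrac12\epsilon^{-2}\norm{\tilde m}^2 .
\]
In the coordinates $(\tilde y,s,\tilde m)$, the matrix $\mathbf A$ is thus block triangular with stable diagonal blocks.

The coefficients of $d\nu$ are bounded uniformly in $\epsilon$. It\^o's formula gives $\epsilon\E_\infty\norm s^2+\epsilon^{-2}\E_\infty\norm{\tilde m}^2\le C$, and hence $\E_\infty\norm m^2=O(\epsilon)$. By \eqref{eq:val},
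\[
\E_\infty\norm{Q_2u^\mu}^2=\sum_jb_j^2\,\E_\infty\big(\tilde y_j+\ip{q_j}m\big)^2=\tau+O(\sqrt\epsilon).
\]
This is less than $B$ for small $\epsilon$.

\textbf{Step 4: zero angles.}
Express the rival's action in the basis $(v_j)$ and its feedback in the basis $(q_j)$. If $b_j=0$, the action along $v_j$ affects only the feedback along $q_j$. Deleting these coordinates leaves a smaller game with the same positive angles. Its matrix is nonsingular, because $Q$ is block triangular in these bases. Its lower left block is onto by \eqref{eq:F}, because the deleted $q_j$ span $Q_{22}(\ker Q_{12})$.

Run the updates of Algorithm~\ref{alg} on the smaller game. For each deleted $j$, let the coefficient of $v_j$ in $u^\mu$ be $-\epsilon'\ip{q_j}{\bar Y^\mu_{k-1}}$, with $\epsilon'>0$. In the diffusion, $y_j=\ip{q_j}{y^\mu}$ then satisfies
\[
dy_j=-\epsilon'y_j\,dt+\ip{q_j}{Q_{21}u^\theta}\,dt+dW_j^\mu ,
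\]
and it does not influence the other coordinates. So $\mathbf A$ remains stable and Step 1 applies.

The input to this equation has a bounded spectral density that does not depend on $\epsilon'$. Hence $\E_\infty y_j^2=O(1/\epsilon')$, and the second limit in \eqref{eq:lim} increases by $O(\epsilon')$. The first limit is unchanged, since $K_{12}q_j=0$ by \eqref{eq:proj}. Taking $\epsilon'$ small completes the proof. \qed

\end{document}
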